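# Holes in the Suite: Curvature, Benchmark Blind Spots, and Danzer's Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the stereological model of Wang (2026), a capability profile is a symmetric convex body in $\mathbb R^D$ and a benchmark reports one of its widths. With $m$ fixed benchmarks, the optimal Hausdorff error has order $m^{-1/(D-1)}$ for arbitrary bodies and $m^{-2/(D-1)}$ when every principal curvature is bounded below. We ask what is gained from a lower bound on a single curvature function, such as the mean, scalar or Gauss curvature.

For each quotient $H_j/H_i$ of elementary symmetric curvatures and for *every* suite, we determine the error up to constants from the ellipsoidal holes between the benchmark directions (Theorem 1). The optimal rate is $m^{-2/(2D-2-j)}$, exactly if $i\ge1$ or $j=1$ and up to a logarithm otherwise (Theorem 2). In the remaining cases, which include Gauss curvature, **the logarithm can be removed if and only if Danzer's problem has a positive answer in $\mathbb R^j$** (Corollary 1). Random suites lose only a logarithm. Quasi-uniform suites can be stuck at $m^{-1/(D-1)}$, so the rate asserted for them by Wang fails for all $D\ge3$. The link to Danzer's problem, and a polynomial loss for grids, persist when the Gauss curvature is pinched arbitrarily close to $1$ (Theorem 3).

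## 1 Introduction

**Curvature is more than one number.** Wang (2026) measures the blind spot of a benchmark suite by the largest distance between two convex profiles with the same scores. His Theorem 2 gives the rate $m^{-1/(D-1)}$ for arbitrary profiles. His Theorem 3 asserts that a lower bound on Gauss curvature improves this to $m^{-2/(D-1)}$ for quasi-uniform benchmarks. The proof passes from the curvature bound to a uniform $C^2$ bound on the support function. That step is valid only in the plane: for $t\le1$, the ellipsoid with semi-axes $1,t,t$ has Gauss curvature at least $1$, yet it has a radius of curvature equal to $1/t$. This leaves a natural question. If one curvature function is bounded below, how large is the blind spot, and where should the benchmarks point?

**Measure, design, reduce.** We first *measure* the blind spot of an arbitrary suite. The relevant quantity depends on the shapes of the empty regions between the directions, and the covering radius does not determine it (Theorem 1). We then *design* suites for each curvature hypothesis and obtain a ladder of exponents from the Lipschitz rate to the smooth rate (Theorem 2). For scalar curvature, Gauss curvature and the curvatures between them, we *reduce* the remaining logarithm to a problem from the 1960s, and that problem back to ours. Danzer asked whether a set of bounded density in $\mathbb R^j$ can meet every convex set of volume one. Wang's rate is false for some quasi-uniform suites (Corollary 2). For optimally chosen suites it is equivalent to a positive answer to Danzer's question in $\mathbb R^{D-1}$ (Corollary 1).

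**Closest earlier work.** Polovinkin (1996) and Balashov and Repovš (2011) bound the error from a fixed set of directions by its mesh size and a modulus of convexity. Corollaries 2 and 3 show that mesh size cannot give the rates studied here. Bonito et al. (2026) use Danzer-type point sets to recover convex functions in $L_p$, and observe that a positive answer to Danzer's question would remove their logarithms. For curvature classes we prove this implication and also its converse. Section 6 gives further credits.

## 2 Setup

**Widths and curvatures.** Fix $D\ge2$ and $R,\kappa>0$, and put $n=D-1$. Let $B$ be the unit ball. A *body* is an origin-symmetric convex body $K\subset\mathbb R^D$ with $C^2$ boundary and principal curvatures $\kappa_1\ge\dots\ge\kappa_n>0$. Its support function $h_K$ is homogeneous of degree one, and its width in a unit direction is $w_K=2h_K$. The Hausdorff distance is $\delta_H(K,L)=\max_{|u|=1}|h_K(u)-h_L(u)|$.

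Let $H_j$ be the average of the products of $j$ distinct principal curvatures, with $H_0=1$. For $0\le i<j\le n$ define
$$\mathcal K_{i,j}=\{\text{bodies }K\subset RB:\ H_j/H_i\ge\kappa\text{ on }\partial K\}.$$
The pairs $(0,1)$, $(0,2)$ and $(0,n)$ give the mean, scalar and Gauss curvature. The pair $(n-1,n)$ bounds the mean radius of curvature from above, and hence bounds all the radii.

Positive constants $c,C$, and those implicit in $\asymp$, depend only on $D,R,\kappa$ unless stated otherwise. The largest term of $H_j$ is $\kappa_1\cdots\kappa_j$, so
$$H_j/H_i\asymp\kappa_{i+1}\cdots\kappa_j.\tag{1}$$

**Suites and blind spots.** A *suite* $U$ is a set of $m$ lines through the origin, each represented by a unit vector. Its blind spot at tolerance $\varepsilon$ is
$$E_{i,j}(U,\varepsilon)=\sup\{\delta_H(K,L):K,L\in\mathcal K_{i,j},\ |w_K-w_L|\le\varepsilon\text{ on }U\}.$$
We write $E_{i,j}(U)$ when $\varepsilon=0$. This is within a factor of two of the minimax error of recovery from the widths in $U$.

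A sequence of suites is *quasi-uniform* if the covering radius and the least angle between lines both have order $m^{-1/n}$. An example is the *cube grid* $\mathcal G_q$, formed by the lines through the integer points on the boundary of $[-q,q]^D$. It has $m\asymp q^n$.

**Notation.** Ellipsoids are open, with semi-axes listed in decreasing order, unless stated otherwise.

| Symbol | Meaning |
|---|---|
| $\omega(U)$ | angular covering radius of $U$ |
| $M_{i,j}(\delta)$ | least size of a suite with $E_{i,j}(U)\le\delta$ |
| $N_j(v)$ | least number of points meeting every ellipsoid of volume $\ge v$ in $[0,1]^j$ |
| $\Delta_j(v)$ | the overhead $vN_j(v)$ |

For small $v$ one has $c\le\Delta_j(v)\le C\log(1/v)$ (Appendix B.1), and $\Delta_1$ is bounded. Whether $\Delta_j$ is bounded for $j\ge2$ is the Danzer–Rogers question, which is open.

## 3 The Hole Formula

Let $\nu$ be a unit vector, and let $W\subset\nu^\perp$ be an ellipsoid centred at $0$ with semi-axes $1\ge a_1\ge\dots\ge a_n>0$. We call $\nu+W$ a *hole* of $U$ if no line of $U$ meets it. The *size* of an $n$-dimensional ellipsoid is
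$$\min\Big\{a_n,\ (a_{i+1}\cdots a_j)^{2/(j-i)}\Big\}.\tag{2}$$
Let $\rho_{i,j}(U)$ be the supremum of the sizes of the holes of $U$.

**Theorem 1 (Hole Formula).** *Let $0\le i<j\le n$, let $U$ be any suite, and let $0\le\varepsilon\le1$.*

*(a) **Upper bound.** $E_{i,j}(U,\varepsilon)\le\varepsilon+C\rho_{i,j}(U)$.*

*(b) **Tightness.** $E_{i,j}(U,\varepsilon)\ge c\,(\varepsilon+\rho_{i,j}(U))$.*

*(c) **Recovery.** If $\rho_{i,j}(U)<c$ and $K\in\mathcal K_{i,j}$, then the polytope*
$$P=\{y:|\langle y,u\rangle|\le w_K(u)/2\text{ for all }u\in U\}$$
*satisfies $K\subset P\subset K+C\rho_{i,j}(U)B$.*

*Proof in Appendix A.* Curvature limits the shape of a shallow cap of $K$. By polarity, a large ellipsoid of directions then separates $K$ from any point beyond the cap. Conversely, a linear image of one fixed pair of bodies hides in any given hole.

**Relation to the covering radius.** Keeping only the first entry of (2) gives $\omega(U)$ up to constants, as in Wang's practitioner formula $2R\omega$. For $(i,j)=(n-1,n)$ the size is $a_n^2$, which gives $\omega(U)^2$. In every other case the long axes of a hole matter too.

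**Worked example: Gauss curvature in $\mathbb R^3$.** Here $(i,j)=(0,2)$, and (2) equals $a_1a_2$. The blind spot is therefore comparable to the *area* of the largest empty ellipse. A grid leaves empty strips of area about $m^{-1/2}$, while random directions leave no ellipse of area more than about $(\log m)/m$.

## 4 Minimax Rates

**Theorem 2 (Curvature Ladder).** *The following hold for all sufficiently small $\delta$.*

*(a) **Exact order.** If $i\ge1$ or $j=1$, then $M_{i,j}(\delta)\asymp\delta^{-(n-j/2)}$.*

*(b) **Danzer overhead.** If $2\le j\le n$, then*
$$c\,\delta^{-(n-j/2)}\,\Delta_j\big(\delta^{j/(2j-2)}\big)\ \le\ M_{0,j}(\delta)\ \le\ C\,\delta^{-(n-j/2)}\,\Delta_j\big(\delta^{j/2}\big).$$

*(c) **Scalar curvature.** For $j=2$ the two bounds agree, giving $M_{0,2}(\delta)\asymp\delta^{-(n-2)}N_2(\delta)$. For Gauss curvature in $\mathbb R^3$ this reads $M_{0,2}(\delta)\asymp N_2(\delta)$.*

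*Proof in Appendix B.* The suites are unions of products of a sparse set in $j$ coordinates with a fine grid in the others.

**The price of each hypothesis.** In terms of $m$, the rate is $m^{-2/(2n-j)}$, and its exponent does not depend on $i$. Starred entries below hold up to a logarithm. The last column gives the factor by which the power law multiplies $m$ when the error is halved.

| Bounded below | Optimal rate | Cube grid ($D\ge3$) | Cost of halving, $D=5$ |
|---|---|---|---|
| nothing (Wang, 2026) | $m^{-1/n}$ | $m^{-1/n}$ | $16\times$ |
| mean curvature | $m^{-2/(2n-1)}$ | $m^{-1/n}$ | $11.3\times$ |
| scalar curvature | $m^{-1/(n-1)}$ (∗) | $m^{-1/n}$ | $8\times$ |
| Gauss curvature | $m^{-2/n}$ (∗) | $m^{-1/n}$ | $4\times$ |
| all principal curvatures | $m^{-2/n}$ | $m^{-2/n}$ | $4\times$ |

**Corollary 1 (Equivalence with Danzer's Problem).** *For $2\le j\le n$ the following are equivalent.*

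*(a) There are suites of at most $m$ lines with $E_{0,j}(U)=O(m^{-2/(2n-j)})$ as $m\to\infty$.*

*(b) $N_j(v)=O(1/v)$ as $v\to0$.*

*(c) Some set in $\mathbb R^j$ meets every convex set of volume one and has $O(T^j)$ points in the ball of radius $T$ about the origin.*

*Proof.* Statement (a) says that $M_{0,j}(\delta)=O(\delta^{-(n-j/2)})$. By Theorem 2(b), this is equivalent to (b). Solomon and Weiss (2016, Theorem 1.4) prove that (c) holds if and only if $O(1/v)$ points can meet every box of volume $v$, of any orientation, in $[0,1]^j$. Every box contains an ellipsoid with a fixed fraction of its volume, and conversely, so their condition is (b). ∎

**Nearly round profiles.** The bodies used for Theorem 1(b) are thin, so one might suspect that the link to Danzer's problem comes from degenerate profiles. The next theorem rules this out. For $0<\eta<1$, let $\mathcal P_\eta$ be the class of $C^\infty$ bodies with
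$$(1-\eta)B\subset K\subset(1+\eta)B,\qquad 1-\eta\le H_n\le1+\eta.$$

**Theorem 3 (Pinched Gauss Curvature).** *Let $D\ge3$ and $0<\eta<1$. There are $c,\theta>0$, depending on $D$ and $\eta$, with the following properties.*

*(a) **Grids lose a power.** For large $q$, the blind spot of $\mathcal G_q$ on $\mathcal P_\eta$ is at least $c\,m^{-(2-\theta)/n}$.*

*(b) **The overhead persists.** For small $\delta$, every suite with blind spot at most $\delta$ on $\mathcal P_\eta$ has $m\ge c\,\delta^{-n/2}\Delta_n(\delta^\theta)$.*

*Consequently, the rate $O(m^{-2/n})$ is attainable on $\mathcal P_\eta$ if and only if Danzer's problem has a positive answer in $\mathbb R^n$.*

*Proof in Appendix C.* We deform the sphere near a point by a small volume-preserving map at each of many scales. The anisotropy accumulates from scale to scale, but the change in Gauss curvature does not.

## 5 Grids and Random Suites in Practice

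**Corollary 2 (Quasi-uniformity Is Not Enough).** *Every suite has $E_{n-1,n}(U)\asymp\omega(U)^2$. For every other pair $(i,j)$, the cube grid has $E_{i,j}(\mathcal G_q)\asymp m^{-1/n}$.*

Thus for $D\ge3$ a quasi-uniform suite may gain nothing in rate from a lower bound on Gauss curvature.

**Corollary 3 (Random Benchmarks).** *Let $U$ consist of $m$ independent uniform directions. With probability tending to one, simultaneously for all $0\le i<j\le n$,*
$$E_{i,j}(U)\asymp\Big(\frac{\log m}{m}\Big)^{2/(2n-j)}.$$

*Proofs in Appendix D.*

## 6 Related Work

When the directions may depend on the body, $m$ supporting half-spaces give error $O(m^{-2/n})$ without any curvature assumption (Dudley, 1974). For smooth bodies the asymptotic constant is an integral of the square root of the Gauss curvature (Gruber, 1993). Our suites must serve a whole class at once.

For fixed directions, the bounds $O(\omega)$ for general bodies and $O(\omega^2)$ for intersections of congruent balls appear in Polovinkin (1996). Balashov and Repovš (2011) interpolate between them. The upper bound for $(i,j)=(n-1,n)$ is therefore classical. Dümbgen and Walther (1996) study random approximation of convex sets, and Gardner, Kiderlen and Milanfar (2006) treat random measurement noise.

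Bambah and Woods (1971) and Solomon and Weiss (2016) construct Danzer sets with logarithmic losses. Peres and Yang (2026) study the largest convex set missed by random points. The use of such point sets for convex recovery is due, in the $L_p$ setting, to Bonito et al. (2026, Theorem 4.1 and Remark 4.5).

Three ideas in our proofs come from elsewhere. Polarity between caps and sets of separating hyperplanes is central to the work of Arya, da Fonseca and Mount (2023). Comparing a section with a paraboloid over its John ellipsoid is standard for the Monge–Ampère equation (Gutiérrez, 2001). That a nearly constant Hessian determinant permits unbounded anisotropy, as in Theorem 3, is known from X.-J. Wang (1995).

## 7 Discussion

**Consequences for design.** Under a partial curvature assumption, a suite should avoid long empty regions as well as wide ones. The hypothesis need not be known in advance. There are finitely many pairs $(i,j)$, so a union of optimal suites has optimal order for all of them.

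**Limitations.** We do not solve Danzer's problem. For $i=0$ and $j\ge2$ we determine the exponent, but the remaining factor is expressed through $\Delta_j$. For $j\ge3$ our two bounds evaluate $\Delta_j$ at different powers of $\delta$. The dimension is a fixed integer, and we do not track constants. The results concern non-adaptive widths and make no claim about Gardner's problem for X-rays. We have not tested whether real capability profiles satisfy any of these curvature hypotheses.

## Appendix A. Theorem 1 proof: the hole formula

Write $r=j-i$. We use two standard facts (Schneider, 2014).

- **John's theorem.** Every convex body $Z\subset\mathbb R^D$ satisfies $z+\mathcal E\subset Z\subset z+D\mathcal E$ for some point $z$ and some closed ellipsoid $\mathcal E$ centred at $0$.
- **Radii of curvature.** The eigenvalues of $\nabla^2h_K(y)$ are $0$ and $1/(|y|\kappa_l)$ for $1\le l\le n$, with the curvatures taken at the point with outer normal $y/|y|$.

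### A.1 The cap lemma

**Lemma 4.** *There is $c_0>0$ with the following property. Let $K\in\mathcal K_{i,j}$, let $y_0\in\partial K$ have outer unit normal $\nu$, and let $0<t\le1$. Then some centred ellipsoid $W\subset\nu^\perp$, with semi-axes at most $1$ and size at least $c_0t$, satisfies*
$$h_K(\nu+\xi)\le\langle y_0,\nu+\xi\rangle+t\qquad(\xi\in W).\tag{3}$$

*Proof.* Translate so that $y_0=0$, and let $Z=\{y\in K:\langle y,\nu\rangle\ge-t\}$. Choose $z+\mathcal E\subset Z\subset z+D\mathcal E$. List the semi-axes of $\mathcal E$ in increasing order, $b_0\le b_1\le\dots\le b_n$, along orthonormal vectors $f_0,\dots,f_n$. Then $b_n\le R$. Also $b_0\le t$, because $Z$ lies in a slab of width $t$. Choose the sign of $f_0$ so that $\langle f_0,\nu\rangle\ge0$.

**Step 1: a point of small curvature.** For $y=\sum_{l\ge1}y_lf_l$ put $Q(y)=\sum_{l\ge1}y_l^2/b_l^2$. On $\{Q<1\}$ define
$$\phi(y)=\max\{s:z+y+sf_0\in K\}.$$
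The point $z+y$ is interior to $K$, so $\phi$ is positive, concave and $C^2$. By the choice of sign, $z+\phi(0)f_0\in Z$. Hence $\phi(0)\le Db_0$.

The function $\phi+4Db_0Q$ is at most $Db_0$ at the origin and at least $2Db_0$ on $\{Q=1/2\}$. It therefore has a local minimum in $\{Q<1/2\}$, and there
$$0\preceq-\nabla^2\phi\preceq8Db_0\operatorname{diag}(b_1^{-2},\dots,b_n^{-2}).$$
The graph of $\phi$ is part of $\partial K$. Its first fundamental form is at least $I$, and its second fundamental form is $-\nabla^2\phi/\sqrt{1+|\nabla\phi|^2}$. The min–max principle gives $\kappa_l\le8Db_0/b_l^2$ at this point. By (1),
$$b_{i+1}\cdots b_j\le Cb_0^{r/2}.\tag{4}$$

**Step 2: truncated polar axes.** Put $\alpha_l=\min(1,t/b_l)$. Then $1=\alpha_0\ge\dots\ge\alpha_n\ge ct$. We claim that
$$\alpha_{i+1}\cdots\alpha_j\ge ct^{r/2}.\tag{5}$$
Suppose that exactly $p$ of the numbers $b_{i+1},\dots,b_j$ exceed $t$. If $p\le r/2$, the product in (5) is at least $ct^p\ge ct^{r/2}$.

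Now let $p>r/2$. The other $r-p$ numbers are at least $b_0$. By (4), the product of the $p$ large ones is at most
$$Cb_0^{\,p-r/2}\le Ct^{\,p-r/2}.$$
The product in (5) is $t^p$ divided by the product of the large ones, so (5) holds again.

**Step 3: the ellipsoid.** Let $\mathcal W\subset\mathbb R^D$ be the centred ellipsoid with semi-axes $\alpha_l/(2D)$ along $f_l$. Since $0\in Z$, we have $Z\subset Z-Z\subset2D\mathcal E$. For $\xi\in\mathcal W$ and $y\in Z$ it follows that
$$\langle y,\xi\rangle\le\max_l\alpha_lb_l\le t,$$
and hence $\langle y,\nu+\xi\rangle\le t$.

A point of $K\setminus Z$ is a positive multiple of some $y\in Z$ with $\langle y,\nu\rangle=-t$. Its inner product with $\nu+\xi$ is therefore at most $0$. This proves (3) on $\mathcal W$.

Take $W=\mathcal W\cap\nu^\perp$. By Cauchy interlacing, its semi-axes satisfy $\alpha_l/(2D)\le a_l\le1$ for $1\le l\le n$. By (5) and $\alpha_n\ge ct$, its size is at least $c_0t$. ∎

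### A.2 Parts (a) and (c)

Write $\rho=\rho_{i,j}(U)$. If $\rho\ge c_0$, part (a) follows from $\delta_H(K,L)\le R$. Otherwise fix $t$ with $\rho/c_0<t\le1$.

Let $K\in\mathcal K_{i,j}$, and let $x\notin K$ satisfy
$$|\langle x,u\rangle|\le h_K(u)+\varepsilon/2\qquad(u\in U).\tag{6}$$
Write $x=y_0+s\nu$, where $y_0$ is the nearest point of $K$ and $\nu$ is the outer unit normal there. The set $\nu+W$ from Lemma 4 is too large to be a hole, so a line of $U$ passes through some $\nu+\xi$ with $\xi\in W$. Using $\xi\perp\nu$, then (6) with $|\nu+\xi|\le\sqrt2$, and then (3), we get
$$\langle y_0,\nu+\xi\rangle+s=\langle x,\nu+\xi\rangle\le h_K(\nu+\xi)+\varepsilon\le\langle y_0,\nu+\xi\rangle+t+\varepsilon.$$
Letting $t\downarrow\rho/c_0$ gives $\operatorname{dist}(x,K)\le\varepsilon+\rho/c_0$.

With $\varepsilon=0$ this is (c). If the widths of $L\in\mathcal K_{i,j}$ are within $\varepsilon$ of those of $K$ on $U$, then every point of $L$ satisfies (6). Exchanging the roles of $K$ and $L$ completes (a). ∎

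### A.3 Part (b)

Write $u=(u',u_D)$. Fix a smooth even function $0\le\psi\le1$ on the sphere, supported in $\{|u'|<|u_D|\}$, with $\psi(e_D)=1$. For a small $\eta_0=\eta_0(D)>0$, the function $1+\eta_0\psi$ is the support function of a body $L_0\subset2B$ whose radii of curvature lie in $[1/2,2]$.

Take a hole of size $t$. Rotate so that $\nu=e_D$ and the semi-axis $a_l$ lies along $e_l$. For a small constant $0<\lambda\le1$ put
$$A=\lambda t\operatorname{diag}(1/a_1,\dots,1/a_n,1),\qquad K=AB,\qquad L=AL_0.$$
Since $t\le a_n$, both bodies lie in $2\lambda B$.

The functions $h_K(u)=|Au|$ and $h_L(u)=h_{L_0}(Au)$ can differ only where $\sum_{l\le n}u_l^2/a_l^2<u_D^2$. These are the directions whose lines meet the hole. So the widths agree on $U$, while
$$\delta_H(K,L)\ge h_L(e_D)-h_K(e_D)=\eta_0\lambda t.$$

For a unit vector $u$ we have $|Au|\ge\lambda t$, and hence
$$\nabla^2h_L(u)=A\,\nabla^2h_{L_0}(Au)\,A\preceq\frac{2A^2}{\lambda t}.$$
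The same bound holds for $K$. The eigenvalues on the left are $0<1/\kappa_1\le\dots\le1/\kappa_n$. Those on the right are $2\lambda t$ times $1\le a_1^{-2}\le\dots\le a_n^{-2}$. Comparing them in order gives
$$1/\kappa_l\le2\lambda t/a_l^2.\tag{7}$$
By (2), $\kappa_{i+1}\cdots\kappa_j\ge(2\lambda)^{-r}$. By (1), both bodies belong to $\mathcal K_{i,j}$ once $\lambda$ is small enough. Thus $E_{i,j}(U)\ge c\rho_{i,j}(U)$.

Finally, the balls of radii $\lambda$ and $\lambda(1-\varepsilon/2)$ show that $E_{i,j}(U,\varepsilon)\ge\lambda\varepsilon/2$. ∎

## Appendix B. Theorem 2 proof: minimax rates

### B.1 Nets and charts

We use the ε-net theorem (Haussler and Welzl, 1987; Blumer et al., 1989) in the following form. Fix a probability measure on $\mathbb R^d$ and $0<v,p\le1$. With probability at least $1-p$, a sample of at least $C_dv^{-1}\log(2/(vp))$ independent points meets every set $\{Q<0\}$ of measure at least $v$, where $Q$ ranges over polynomials of degree at most two. In particular,
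$$N_j(v)\le Cv^{-1}\log(2/v).\tag{8}$$
Packing disjoint balls gives $N_j(v)\ge c/v$ for small $v$.

**Lemma 5.** *For small $v$, $N_j(v/2)\le CN_j(v)$. Hence a constant factor in the argument changes $\Delta_j$ by at most a constant factor.*

*Proof.* Divide the cube into $s^j$ subcubes, and put a scaled optimal set for $N_j(v)$ in each. If $v$ is small in terms of $s$, an ellipsoid of volume $v/2$ lies in a slab of width $1/s$. It then meets at most $C_js^{j-1}$ subcubes. By John's theorem, its intersection with one of them contains an ellipsoid of volume at least $c_jvs^{1-j}$. For a large constant $s$ this is at least $vs^{-j}$, so that ellipsoid contains a chosen point. Larger ellipsoids can be shrunk first. The second assertion follows because $N_j$ is monotone. ∎

Identify the hyperplane $\{x_D=1\}$ with $\mathbb R^n$. The *trace* of $U$ is the set of points where its lines meet this hyperplane.

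**Lemma 6 (Change of chart).** *Let $x=(x',1)$ with $x'\in[-1,1]^n$, and let $\nu=x/|x|$. A hole centred at $\nu$ gives an ellipsoid centred at $x'$ that misses the trace. Conversely, such an ellipsoid with semi-axes at most $1$ gives a hole centred at $\nu$. In either direction, each semi-axis is multiplied by a factor in $[1/(2D),1]$. The size therefore drops by a factor of at most $4D^2$.*

*Proof.* The orthogonal projection $\Pi:e_D^\perp\to\nu^\perp$ has singular values in $[1/|x|,1]$, and $1\le|x|\le\sqrt D$. Put $\gamma=1/(2|x|)$.

Let $\nu+W$ be a hole and let $y\in\gamma\Pi^{-1}W$. Then $|y|\le1/2$, so $x+y=s\nu+\Pi y$ with $s\ge1/2$. Since $\Pi y\in\frac12W$, the point $(x+y)/s$ lies in $\nu+W$. Thus $x+\gamma\Pi^{-1}W$ misses the trace.

Conversely, let $x+V$ miss the trace and let $y\in V$. With $s=1-\gamma\langle y,\nu\rangle\ge1/2$, we have
$$\nu+\gamma\Pi y=\frac{s}{|x|}\Big(x+\frac y{2s}\Big),\qquad \frac y{2s}\in V.$$
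So $\nu+\gamma\Pi V$ is a hole. The singular values of both $\gamma\Pi^{-1}$ and $\gamma\Pi$ lie in $[1/(2D),1]$. ∎

### B.2 Lower bounds

Suppose that $E_{i,j}(U)\le\delta$, and let $X$ be the trace of $U$. By Theorem 1(b) and Lemma 6, the following holds with $\tau=C\delta$:

> (∗) $X$ meets every ellipsoid in $[0,1]^n$ with semi-axes at most $1$ and size at least $\tau$.

**Packing.** An ellipsoid with $j$ semi-axes $\sqrt\tau$ and $n-j$ semi-axes $\tau$ has size $\tau$. The cube contains at least $c\tau^{-(n-j/2)}$ disjoint copies of it. Hence $m\ge c\delta^{-(n-j/2)}$ for every pair $(i,j)$.

**The overhead.** Let $i=0$ and $j\ge2$, and put
$$\ell=j^{-1/2}\tau^{(j-2)/(2j-2)}.$$
The unit cube contains at least $c\ell^{-j}\tau^{-(n-j)}$ disjoint open cells $S\times S'$, where $S\subset\mathbb R^j$ is a cube of side $\ell$ and $S'\subset\mathbb R^{n-j}$ is a cube of side $2\tau$.

Let $F\subset S$ be an ellipsoid with $a_1\cdots a_j\ge\tau^{j/2}$. Each of its semi-axes is at most $\sqrt j\,\ell\le1$, so
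$$a_j\ge\tau^{j/2}/(\sqrt j\,\ell)^{j-1}=\tau.$$
Therefore $F\times S'$ contains an ellipsoid with ordered semi-axes $a_1,\dots,a_j,\tau,\dots,\tau$. Its size is at least $\tau$, so by (∗) it meets $X$.

It follows that the projection of $X\cap(S\times S')$ to $S$ meets every ellipsoid in $S$ of relative volume at least
$$v=V_j\tau^{j/2}\ell^{-j}\asymp\delta^{j/(2j-2)},$$
where $V_j$ is the volume of the unit ball of $\mathbb R^j$. Each cell thus contains at least $N_j(v)$ points of $X$, and
$$m\ge c\ell^{-j}\tau^{-(n-j)}N_j(v)\ge c\tau^{-(n-j/2)}\Delta_j(v).$$
Lemma 5 gives the lower bound in (b).

**Remark (Thin bodies are not needed for the exponents).** For the holes in the packing argument, (7) bounds the $j$ smallest radii of curvature by $C\lambda$. Replacing $K$ and $L$ by $K+\lambda B$ and $L+\lambda B$ adds $\lambda$ to each radius and preserves $h_K-h_L$. For small $\lambda$, the packing bound therefore also holds among bodies that contain $\lambda B$.

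### B.3 Upper bounds

**Step 1: reduction to $j$ dimensions.** Let $\tau$ be small, and put $\mu=\frac12\binom nj^{-1/2}$ and $s=\mu\sqrt\tau$. Suppose that a finite set $Y$ meets every ellipsoid in $[-2,2]^j$ whose semi-axes satisfy
$$(a_{i+1}\cdots a_j)^{1/(j-i)}\ge s.\tag{9}$$
Let $X$ be the union, over all permutations of the coordinates, of the set
$$Y\times\Big(\tfrac{\tau}{2n}\mathbb Z\cap[-2,2]\Big)^{n-j}.$$
We claim that $X$ meets every ellipsoid $x+V$ with centre $x\in[-1,1]^n$, semi-axes at most $1$ and size at least $\tau$.

Let $V'$ be the section of $V$ by the span of its $j$ longest axes. Since $V$ contains the open ball of radius $\tau$, it contains every point at distance less than $\tau/2$ from $\frac12V'$.

By the Cauchy–Binet formula, the projection $\pi$ onto some coordinate $j$-plane has Jacobian at least $2\mu$ on the span of $V'$. Its singular values there are at most $1$, so each is at least $2\mu$. Hence $\pi(x+\frac12V')$ satisfies (9) and contains a point of $Y$.

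Lift this point to $x+\frac12V'$ and round its other $n-j$ coordinates to $\frac\tau{2n}\mathbb Z$. This moves it by less than $\tau/2$, so the rounded point lies in $X\cap(x+V)$. The claim follows.

Place a copy of $X$ in each of the $D$ hyperplanes $\{x_l=1\}$, and let $U$ consist of the lines through these points. Every line through the origin meets one of these hyperplanes at a point of $[-1,1]^D$. Lemma 6 therefore gives
$$\rho_{i,j}(U)\le4D^2\tau,\qquad |U|\le C\tau^{-(n-j)}|Y|.\tag{10}$$
By Theorem 1(a), taking $\tau=c\delta$ gives $E_{i,j}(U)\le\delta$. It remains to choose $Y$.

**Step 2: the case $i=0$.** Here (9) is a lower bound on volume, so we may take $|Y|=N_j(c\tau^{j/2})$. With (10) and Lemma 5, this proves the upper bound in (b). Since $N_1(v)\le C/v$, it also proves (a) for $j=1$.

**Step 3: the case $i\ge1$.** The semi-axes decrease, so (9) implies $a_2\cdots a_j\ge s^{j-1}$. Shrink the longest semi-axis to $a_2$, and choose $k\ge0$ with $2^ks\le a_2<2^{k+1}s$. The shrunken ellipsoid has volume at least $V_j2^ks^j$ and diameter less than $d_k=2^{k+2}s$.

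It therefore lies in a cube $d_k(z+[0,2]^j)$ with $z\in\mathbb Z^j$, where its relative volume is at least $c2^{-k(j-1)}$. By (8), $C(k+1)2^{k(j-1)}$ points meet all such ellipsoids in one cube.

Only scales with $d_k\le8\sqrt j$ occur. At each of them, at most $Cd_k^{-j}$ cubes meet $[-2,2]^j$. Let $Y$ be the union of the chosen sets over all these cubes and scales. Then
$$|Y|\le Cs^{-j}\sum_{k\ge0}(k+1)2^{-k}\le C\tau^{-j/2}.$$
With (10), this completes (a). Part (c) is the case $j=2$ of (b). ∎

## Appendix C. Theorem 3 proof: pinched curvature

In this appendix, $c$ and $C$ depend on $D$ and $\eta$. The constants in $O(\cdot)$ depend only on $D$.

**Lemma 7.** *There are $\sigma,g_0>0$ and $0<\beta\le1/4$, depending on $D$ and $\eta$, with the following property. Suppose that $U$ has a hole with*
$$g=(a_1\cdots a_n)^{1/n}\le g_0,\qquad a_1/a_n\le g^{-\beta}.$$
*Then two bodies in $\mathcal P_\eta$ have equal widths on $U$ and Hausdorff distance at least $\sigma g^2$.*

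*Proof.* Rotate the hole as in Appendix A.3.

**Step 1: bodies from functions.** Let $f$ be smooth on $\mathbb R^n$, with positive definite Hessian, and equal to $\sqrt{1+|x|^2}$ for $|x|\ge1$. The even homogeneous function $h(x,s)=|s|f(x/s)$ agrees with the Euclidean norm where $|x|\ge|s|$, and extends to $s=0$ accordingly. Off the origin it is smooth, with positive semidefinite Hessian of rank $n$. So it is the support function of a smooth body. The standard formula for the Gauss curvature at the point with normal $(x,1)$ is
$$1/H_n=(1+|x|^2)^{(n+2)/2}\det\nabla^2f(x).\tag{11}$$

Fix a smooth function $0\le\chi\le1$ that equals $1$ for $|x|\le1/2$ and $0$ for $|x|\ge1$. For a small $\sigma\in(0,1)$ set
$$f_0(x)=\sqrt{1+|x|^2}+\chi(x/\sigma)\Big(1+\tfrac12|x|^2-\sqrt{1+|x|^2}\Big).$$
The bracket vanishes to fourth order at $0$. Hence $\nabla^2f_0=I+O(\sigma^2)$ for $|x|\le\sigma$.

**Step 2: gradual distortion.** Put $\beta=\sigma/4$ and $T=\operatorname{diag}(g/a_l)$. Then $\det T=1$, and the hole is $\{|Tx|<g\}$.

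Let $r_k=4^{-k-1}\sigma$, and choose $J$ with $g\le r_J<4g$. If $g_0$ is small, then $J\ge\frac12\ln(1/g)$. The diagonal entries of $T$ lie in $[g^\beta,g^{-\beta}]$, so those of $G=T^{1/J}$ lie in $[e^{-\sigma/2},e^{\sigma/2}]$. Thus
$$\det G=1,\qquad\|G-I\|\le\sigma,\qquad\|G^{-1}\|\le2.$$
The ellipsoids $\Omega_k=\{|G^kx|<r_k\}$ therefore satisfy $\Omega_{k+1}\subset\frac12\Omega_k$. For $0\le k<J$ define
$$f_{k+1}(x)=f_k(x)+\tfrac12\chi(G^kx/r_k)\big(|G^{k+1}x|^2-|G^kx|^2\big).$$
By induction, $f_k=1+\frac12|G^kx|^2$ on $\Omega_k$.

Outside $\Omega_k$, the functions $f_{k+1}$ and $f_k$ agree, together with all their derivatives. Inside $\Omega_k$ we have $f_{k+1}(x)=1+r_k^2F(G^kx/r_k)$, where
$$F(y)=\tfrac12|y|^2+\tfrac12\chi(y)\big(|Gy|^2-|y|^2\big),\qquad\nabla^2F=I+O(\sigma).$$
So on $\Omega_k$ the matrix $\nabla^2f_{k+1}=G^k(\nabla^2F)G^k$ is positive definite, with determinant $1+O(\sigma)$ uniformly in $k$.

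At each point with $|x|\le\sigma$, the Hessian of $f_J$ equals either that of $f_0$ or one of these matrices. It is therefore positive definite, with determinant $1+O(\sigma)$.

**Step 3: a bump in the hole.** Put $\tilde f=f_J+\sigma g^2\chi(Tx/g)$. This differs from $f_J$ only in the hole, which lies in $\Omega_J$. There its Hessian is $T(I+O(\sigma))T$, which is again positive definite with determinant $1+O(\sigma)$.

Both $f_J$ and $\tilde f$ equal $\sqrt{1+|x|^2}$ for $|x|\ge\sigma$. They are within $O(\sigma)$ of it everywhere, because $|f_{k+1}-f_k|=O(\sigma r_k^2)$. By (11), they define bodies in $\mathcal P_\eta$ once $\sigma$ is small. These bodies have equal widths on $U$, and their support functions differ by $\sigma g^2$ at $e_D$. ∎

We now prove the theorem with $\theta=\beta/4$.

**Part (a).** Inside $(-1,1)^n$, the trace of $\mathcal G_q$ is the grid $q^{-1}\mathbb Z^n$. It misses the slab $(0,1)^{n-1}\times(0,1/q)$. This slab contains an ellipsoid with one semi-axis $1/(2q)$ and $n-1$ semi-axes $q^{\beta/2}/(2q)$. Lemma 6 gives a hole with
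$$a_1/a_n\le2Dq^{\beta/2},\qquad g\asymp q^{-1+\beta(n-1)/(2n)}.$$
For large $q$ we have $g\le q^{-3/4}$, so Lemma 7 applies. Since $n\ge2$, the blind spot is at least $cq^{-2+\beta/2}\ge cm^{-(2-\theta)/n}$.

**Part (b).** Put $g=C_1\sqrt\delta$, with $C_1$ so large that $\sigma(g/2D)^2>\delta$. Put $\ell=g^{1-\beta/(2n)}$. Consider an ellipsoid inside a cube of side $\ell$ in $[0,1]^n$, whose semi-axes have geometric mean $g$. It satisfies
$$a_1/a_n\le(a_1/g)^n\le Cg^{-\beta/2}.$$
If it missed the trace of $U$, then for small $\delta$ Lemmas 6 and 7 would give a blind spot greater than $\delta$.

Each such cube therefore contains at least $N_n(v)$ points of the trace in its interior, where $v=V_n(g/\ell)^n\asymp\delta^\theta$. Summing over $c\ell^{-n}$ disjoint cubes and applying Lemma 5 gives
$$m\ge cg^{-n}\Delta_n(v)\ge c\delta^{-n/2}\Delta_n(\delta^\theta).$$

**The equivalence.** By (b), the rate $O(m^{-2/n})$ on $\mathcal P_\eta$ forces $\Delta_n$ to be bounded. Conversely, $\mathcal P_\eta\subset\mathcal K_{0,n}$ with $R=2$ and $\kappa=1-\eta$. Corollary 1 completes both directions. ∎

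## Appendix D. Corollary proofs (grids, random suites)

**Proof of Corollary 2.** A hole contains a ball of radius $a_n$ about its centre, so $\arctan a_n\le\omega(U)$. Conversely, a direction farthest from $U$ is the centre of a round hole of radius $\min(1,\tan\omega(U))$. Hence $\rho_{n-1,n}(U)\asymp\omega(U)^2$, and $\rho_{i,j}(U)\le C\omega(U)$ for all pairs. In particular, $\rho_{i,j}(\mathcal G_q)\le C/q$.

The empty slab $(0,1)^{n-1}\times(0,1/q)$ contains an ellipsoid with semi-axes $\frac12,\dots,\frac12,\frac1{2q}$. For this ellipsoid, the second entry in (2) equals $\frac14$ if $j<n$, and $\frac14q^{-2/(n-i)}$ if $j=n$. Unless $(i,j)=(n-1,n)$, its size is therefore at least $1/(4q)$. Now apply Lemma 6 and Theorem 1. ∎

**Proof of Corollary 3.** A hole of size $t$ has $a_1\cdots a_j\ge t^{j/2}$, and all its semi-axes are at least $t$. A uniform line thus meets it with probability at least
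$$ca_1\cdots a_n\ge ct^{n-j/2}.$$
The directions whose lines meet it are defined by one quadratic inequality. By the ε-net theorem, with probability at least $1-1/m$ every hole has $t^{n-j/2}\le C(\log m)/m$. Theorem 1(a) gives the upper bound.

For the lower bound, take the $c\tau^{-(n-j/2)}$ disjoint ellipsoids of size $\tau$ from Appendix B.2. A uniform line meets each with probability at most $C_2\tau^{n-j/2}$. Choose $\tau$ so that this quantity equals $(\ln m)/(4m)$.

For large $m$, each ellipsoid is missed by all the lines with probability at least $m^{-1/2}$. The number $Z$ of missed ellipsoids therefore has $\mathbb EZ\ge c\sqrt m/\log m$. The events of being missed are pairwise negatively correlated, since $(1-p-p')^m\le(1-p)^m(1-p')^m$. Hence $\operatorname{Var}Z\le\mathbb EZ$, and Chebyshev's inequality gives $\mathbb P(Z=0)\to0$.

When $Z\ge1$, Lemma 6 and Theorem 1(b) give
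$$E_{i,j}(U)\ge c\tau\ge c\Big(\frac{\log m}{m}\Big)^{2/(2n-j)}.$$
A union bound over the finitely many pairs $(i,j)$ finishes the proof. ∎
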